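# A TWO-SIDED GMRES CONVERGENCE ANALYSIS FOR ARBITRARY EIGENVECTORS AND RANDOMLY PERTURBED EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=X\Lambda X^{-1}$ have order $n$, with a fixed and arbitrarily ill-conditioned eigenvector matrix $X$. Assume that the eigenvalues lie in the unit disk and carry independent random perturbations of inverse polynomial size. Assume also that the fixed unit initial residual has a component of at least inverse polynomial size $\theta$ along each left eigenvector. We prove that, with high probability, every GMRES residual norm $\|r_m\|$ below $\theta/2$ is given by an explicit cancellation-free expression, up to a shift of $\lceil\sqrt m\rceil$ iterations and a factor $n^{O(\sqrt m)}$. These errors do not depend on $X$. The expression deflates $m$ eigenvectors chosen by a maximum-volume rule. If the spectrum also lies in a fixed disk excluding the origin, it predicts the iteration count $N$ for any tolerance below $\theta/2$ to within $O(\sqrt N\log n+\log^2n)$. As an application, we find the limiting convergence curve for many almost parallel eigenvector pairs with random eigenvalues.

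**Key words.** GMRES convergence, ill-conditioned eigenvectors, maximum volume, smoothed analysis, stagnation

**AMS subject classifications.** 65F10, 15A18, 31A15

## 1. Introduction.

Applied to a nonsingular system $Ax=b$ of order $n$, the GMRES method [11] generates residuals satisfying

$$\|r_m\|=\min_{p\in\mathbb P_m^*}\|p(A)r_0\|.$$

Here $\mathbb P_m$ denotes the polynomials of degree at most $m$, and $\mathbb P_m^*$ those with $p(0)=1$. If $A=X\Lambda X^{-1}$ and $\|r_0\|=1$, then

$$\|r_m\|\le\kappa(X)M_m,\qquad M_m:=\min_{p\in\mathbb P_m^*}\max_j|p(\lambda_j)|.\tag{1.1}$$

A large $\kappa(X)$ can make this estimate useless. Yet the eigenvectors cannot be ignored, since any spectrum is compatible with any nonincreasing convergence curve [4]. The problem is to identify which information about $X$ determines the convergence.

Sacchi and Simoncini [12] studied eigenvector bases that are orthonormal except for one almost parallel pair, or one pair of close invariant subspaces. They observed that the GMRES polynomial takes nearly equal values at the corresponding eigenvalues, and derived an upper bound by imposing this as a constraint. For general $X$ they proposed to locate the ill-conditioning by a rank-revealing QR factorization, and supported the proposal experimentally. Their analysis gives no lower bound and no theorem for general $X$.

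Other upper bounds replace $\kappa(X)$ by weights on the spectrum, taken from the eigenvalue condition numbers [3] or from the initial residual [16]; see [6] for a recent overview. Comparison with a weighted normal problem is in general accurate only to a factor $\kappa(X)$, and a change of inner product can alter the curve arbitrarily [9]. Meurant and Duintjer Tebbens [10] gave exact formulas for $\|r_m\|$ through the Cauchy–Binet identity. These contain exponentially many terms, which may cancel when $A$ is nonnormal. For normal matrices much more is known [7, 8], including the potential-theoretic description of conjugate gradients by Beckermann and Kuijlaars [2].

We show that, for randomly perturbed eigenvalues, a single cancellation-free expression describes GMRES for every eigenvector matrix. Scale the eigenvectors so that $r_0=x_1+\dots+x_n$. Choose a set $J$ of $m$ indices that maximizes, at least locally, the volume spanned by its eigenvectors times the modulus of the Vandermonde determinant of its eigenvalues. Put

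$$R_m:=\max_{j\notin J}\ \operatorname{dist}\big(x_j,\operatorname{span}\{x_i:i\in J\}\big)\prod_{i\in J}\Big|1-\frac{\lambda_j}{\lambda_i}\Big|.\tag{1.2}$$

Suppose that the eigenvalues lie in the unit disk and are independently perturbed at scale $\eta$. Suppose also that $r_0$ has a component of size at least $\theta$ along each unit left eigenvector. Our main result, Theorem 4.3, gives with probability at least $1-\delta$

$$\min\{\theta/2,\ \Gamma^{-1}R_{m+k}\}\le\|r_m\|\le\Gamma R_{m-k},\qquad k=\lceil\sqrt m\rceil,\quad\Gamma=\Big(\frac{2n}{\eta\theta\delta}\Big)^{O(\sqrt m)},\tag{1.3}$$

for all $m\ge1$. No orthogonality, block structure or bound on $\kappa(X)$ is assumed. When $M_m$ decays geometrically, the factor $\Gamma$ can be exchanged for a further shift, which yields the iteration count (Theorem 4.7). We are not aware of an earlier published cancellation-free estimate that is two-sided with an error independent of $X$.

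The model is in the spirit of smoothed analysis [15], and its scope should be kept in mind. The eigenvalues are perturbed with $X$ fixed, which need not be a small perturbation of $A$. As in [12], the norm of $A$ may be very large. Matrices of moderate norm with exponentially ill-conditioned eigenvectors, such as convection-diffusion matrices, have eigenvalues tuned to their eigenvectors, and (1.3) makes no claim about them. For a fixed matrix with separated eigenvalues we prove a companion result, in which the eigenvector coefficients of $r_0$ are random instead. We assume exact arithmetic and do not optimize constants.

The paper is organized as follows. Section 2 describes the model, and section 3 estimates the volumes of Krylov bases. Section 4 contains the two-sided bounds. Section 5 applies them to the paired eigenvectors of [12]. The probability estimates are proved in the appendix.

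## 2. Arbitrary ill-conditioning.

### 2.1. The model.

Unless stated otherwise, we work under the following hypotheses.

**Assumption 2.1.** *The nonsingular matrix $X=[x_1,\dots,x_n]$ is fixed, $r_0=\sum_jx_j$ has unit norm, and*

$$\operatorname{dist}(x_j,\operatorname{span}\{x_i:i\ne j\})\ge\theta>0,\qquad j=1,\dots,n.\tag{2.1}$$

*The eigenvalues of $A=X\operatorname{diag}(\lambda_1,\dots,\lambda_n)X^{-1}$ are independent random variables with*

$$|\lambda_j|\le1,\qquad\Pr(|\lambda_j-z|\le t)\le t/\eta\quad\text{for all }z\in\mathbb C,\ t>0.\tag{2.2}$$

Necessarily $\theta,\eta\le1$. The second condition in (2.2) holds if $\lambda_j$ is uniform on a disk of radius $\eta$ or on an interval of length $2\eta$. The center is arbitrary and may depend on $j$ and $X$.

The distance in (2.1) equals $|y_j^*r_0|$, where $y_j$ is the unit left eigenvector. Hence (2.1) does not restrict the conditioning. For any fixed eigenvector directions, a vector $r_0$ drawn uniformly from the complex unit sphere satisfies it with $\theta=\sqrt\delta/n$, with probability at least $1-\delta$. We use it in the form

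$$\theta|c_j|\le\Big\|\sum_ic_ix_i\Big\|,\qquad c\in\mathbb C^n.\tag{2.3}$$

### 2.2. The predicted residual.

For $J\subseteq\{1,\dots,n\}$, let $X_J$ collect the columns indexed by $J$, and let $x_J$ be their exterior product. Thus $\|x_J\|=\operatorname{vol}(X_J):=\det(X_J^*X_J)^{1/2}$. Define

$$\lambda_J:=\prod_{j\in J}\lambda_j,\qquad\Delta_J:=\prod_{i,j\in J,\ i<j}(\lambda_j-\lambda_i),\qquad V(J):=\operatorname{vol}(X_J)|\Delta_J|.$$

Empty products equal one.

**Definition 2.2.** *A set $J$ is* dominant *if exchanging one of its indices for another increases $V(J)$ by a factor of at most $2$. For $0\le m<n$, let $J_m$ be any dominant set of size $m$, and define $R_m$ by* (1.2) *with $J=J_m$. For $m\ge n$, set $R_m=0$.*

Repeated exchanges lead to a dominant set, and our results hold for every choice. Without $\Delta_J$, the rule is that of a strong rank-revealing QR factorization [5]. Without $\operatorname{vol}(X_J)$, it selects approximate Fekete points.

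The distance in (1.2) is $|y_j^*r_0|$ times the condition number of $\lambda_j$ in the compression of $A$ to $\operatorname{range}(X_J)^\perp$. So $R_m$ resembles the bound in [3, Theorem 2.1], but with the condition numbers measured after deflation.

*Example 2.3.* The basic block of [12], together with the splitting of a constant vector into its eigenvectors, is

$$\begin{bmatrix}\zeta_1&(\zeta_2-\zeta_1)/\varepsilon\\0&\zeta_2\end{bmatrix},\qquad\begin{bmatrix}1\\1\end{bmatrix}=\begin{bmatrix}1-1/\varepsilon\\0\end{bmatrix}+\begin{bmatrix}1/\varepsilon\\1\end{bmatrix}.\tag{2.4}$$

Each eigenvector has length about $1/\varepsilon$, and their joint volume is also about $1/\varepsilon$. For small $\varepsilon$, a nonempty dominant set therefore contains one of them. Once that vector is deflated, the other has length about one, and the factor $1/\varepsilon$ disappears from (1.2).

### 2.3. Generic spectra.

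For $i\in\mathbb Z$ put $v_i:=A^ir_0=\sum_j\lambda_j^ix_j$. For $0\le m<n$ and $m-n<a\le m$, define

$$F_{a,m}:=v_a\wedge\dots\wedge v_m,\qquad D(a,m):=\|F_{a,m}\|,$$

with $F_{m+1,m}=D(m+1,m)=1$. The Cauchy–Binet expansion, which also underlies [10], reads

$$F_{a,m}=\sum_{|I|=m-a+1}\lambda_I^a\Delta_I\,x_I.\tag{2.5}$$

For distinct nonzero eigenvalues these vectors are nonzero, and we set

$$\rho_m(a):=\operatorname{dist}(v_a,\operatorname{span}\{v_{a+1},\dots,v_m\})=\frac{D(a,m)}{D(a+1,m)}.$$

In particular, $\|r_m\|=\rho_m(0)$.

Write $\partial_j=\partial/\partial\lambda_j$ and $\partial_I=\prod_{j\in I}\partial_j$. Let $F^{(s)}_{a,m}$ be the tuple $(\partial_IF_{a,m})_{|I|=s}$, with the Euclidean norm. Let $\mathsf e_i(J)$ be the $i$th elementary symmetric function of $\{\lambda_j:j\in J\}$. Finally, fix $0<\delta<1$ and set

$$L:=\frac{100\,n^7}{\eta\,\theta\,\delta^2}.\tag{2.6}$$

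**Lemma 2.4.** *With probability at least $1-\delta$, the following hold simultaneously:*

- (G1) *$|\lambda_j|\ge1/L$ for all $j$, and $|\lambda_i-\lambda_j|\ge1/L$ for $i\ne j$;*
- (G2) *$\|\partial_jF^{(s)}_{a,m}\|\le L\|F^{(s)}_{a,m}\|$ for all $j$, all $(a,m)$ as above, and $0\le s<n$;*
- (G3) *$|\mathsf e_i(J)|\ge L^{-|J|}$ for all $J$ and $0\le i\le|J|$.*

The proof is in the appendix. We call a spectrum with these properties *generic*. Sections 3, 4.1 and 4.2 assume a generic spectrum, and their proofs are deterministic.

## 3. An analysis of Krylov volumes.

### 3.1. Exchanging eigenvectors.

For $|J|<n$, put

$$w_j:=\prod_{i\in J\setminus\{j\}}|\lambda_j-\lambda_i|,\qquad\beta(J):=\max_{j\notin J}w_j\operatorname{dist}(x_j,\operatorname{range}X_J).$$

Then $R_m=\beta(J_m)/|\lambda_{J_m}|$. We first show that a dominant set controls all other sets, whatever their size.

**Lemma 3.1.** *If $J$ is dominant and $|J|<n$, then every index set $I$ satisfies*

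$$V(I)\le L^{2\max\{|I|,|J|\}}\,V(J)\,\beta(J)^{|I|-|J|}.$$

*Proof.* Write $s=|J|$, $u=\max\{|I|,s\}$, $\beta=\beta(J)$ and $\widetilde X=X\operatorname{diag}(w_j)$. With $P=I\setminus J$ and $Q=J\setminus I$, cancellation of common factors gives

$$\frac{V(I)}{V(J)}=\frac{\operatorname{vol}(\widetilde X_I)}{\operatorname{vol}(\widetilde X_J)}\cdot\frac{|\Delta_P\Delta_Q|}{\prod_{j\in P,\,i\in Q}|\lambda_j-\lambda_i|}.\tag{3.1}$$

If $|P|\ge|Q|$, the last fraction is the modulus of a Cauchy–Vandermonde determinant. Its row $j\in P$ has the entries $(\lambda_j-\lambda_i)^{-1}$ for $i\in Q$ and $\lambda_j^a$ for $0\le a<|P|-|Q|$. If $|P|<|Q|$, interchange the two sets. By (G1) and Hadamard's inequality, the fraction is at most $(\sqrt nL)^u$. Since $8n^{3/2}\le L$, it remains to prove

$$\operatorname{vol}(\widetilde X_I)\le(8n)^u\operatorname{vol}(\widetilde X_J)\beta^{|I|-s}.\tag{3.2}$$

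For $s=0$ this is Hadamard's inequality. For $s\ge1$ we argue as in [5]. After reordering the columns, write

$$\widetilde X=\widetilde X_J[\mathrm{Id},Z]+[0,Y],\qquad\widetilde X_J^*Y=0.$$

The largest column norm of $Y$ is $\beta$. For $i\in J$, let $d_i$ be the distance of column $i$ of $\widetilde X_J$ from the span of its other columns. Exchanging $i\in J$ for $j\notin J$ multiplies $\operatorname{vol}(\widetilde X_J)$ by

$$\big(|Z_{ij}|^2+\|Y_{:,j}\|^2/d_i^2\big)^{1/2}.$$

By (3.1) and dominance, this is at most $2|\lambda_j-\lambda_i|\le4$. Hence $|Z_{ij}|\le4$ and $d_i\ge\beta/4$. The smallest singular value of $\widetilde X_J$ therefore satisfies

$$\sigma_s(\widetilde X_J)\ge\Big(\sum_id_i^{-2}\Big)^{-1/2}\ge\frac{\beta}{4\sqrt n}.$$

Since $\|[\mathrm{Id},Z]\|\le4n$ and $\|Y\|\le\sqrt n\beta$, we obtain

$$\sigma_i(\widetilde X)\le8n\,\sigma_i(\widetilde X_J)\quad(i\le s),\qquad\sigma_i(\widetilde X)\le\sqrt n\beta\quad(i>s).$$

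Insert these bounds into $\operatorname{vol}(\widetilde X_I)\le\prod_{i\le|I|}\sigma_i(\widetilde X)$. When $|I|<s$, also apply the lower bound on $\sigma_s(\widetilde X_J)$ to the $s-|I|$ missing factors. This proves (3.2). $\square$

### 3.2. Controlling cancellation.

A mixed derivative isolates one term of (2.5), and (G2) limits the cost of differentiating.

**Lemma 3.2.** *Let $0\le m<n$. Then*

$$D(0,m)\le D(1,m)\le n^m\max_{|I|=m}V(I).\tag{3.3}$$

*If $1\le k\le m$ and $|J|=m-k$, then*

$$D(k+1,m)\ge L^{-2|J|}V(J)|\lambda_J|^k.\tag{3.4}$$

*If $k\ge1$ and $|J|=m+k<n$, then*

$$D(-k,m)\ge L^{-4|J|}V(J)|\lambda_J|^{-k}.\tag{3.5}$$

*Proof.* The bounds (3.3) follow from $\|v_0\|=1$ and (2.5).

For $F=F_{a,m}$, property (G2) gives

$$\|F^{(s+1)}\|^2\le\sum_j\|\partial_jF^{(s)}\|^2\le nL^2\|F^{(s)}\|^2.$$

Consequently

$$\|\partial_JF\|\le L^{2|J|}\|F\|\qquad\text{for every }J.\tag{3.6}$$

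Now $\partial_jv_i=i\lambda_j^{i-1}x_j$, and derivatives of $v_i$ in two different variables vanish. For $|J|=m-k$ this gives

$$\partial_JF_{k+1,m}=\frac{m!}{k!}\,\lambda_J^k\Delta_J\,x_J,$$

which proves (3.4).

In $F_{-k,m}$ the factor $v_0=r_0$ is constant. For $|J|=m+k$ we thus have

$$\begin{aligned}\partial_JF_{-k,m}&=\pm\det\big(i\lambda_j^{i-1}\big)_{j\in J,\ -k\le i\le m,\ i\ne0}\ r_0\wedge x_J\\&=\pm k!\,m!\,\lambda_J^{-k-1}\Delta_J\,\mathsf e_m(J)\ r_0\wedge x_J,\end{aligned}$$

by the formula for a Vandermonde determinant with one missing exponent. Since $J$ omits an index, (2.3) gives $\|r_0\wedge x_J\|\ge\theta\|x_J\|$. Now (3.5) follows from (3.6), (G3), $|\lambda_J|\le1$ and $\theta\ge1/L$. $\square$

### 3.3. From volumes to distances.

The volume estimates lose a factor $L^{O(m)}$, which is too much for a single residual norm. The next lemma allows us to spread that loss over $k$ consecutive distances.

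**Lemma 3.3.** *If $0\le m<n$, $m-n+1<a\le m$ and $a\ne0$, then $\rho_m(a-1)\le L^2\rho_m(a)$.*

*Proof.* The operator $\partial=\sum_j\partial_j$ satisfies $\partial v_i=iv_{i-1}$. All terms of the product rule except the first contain a repeated or zero factor. Hence

$$\partial F_{a,m}=a\,v_{a-1}\wedge F_{a+1,m}.$$

By (G2),

$$|a|\operatorname{dist}(v_{a-1},\operatorname{span}\{v_{a+1},\dots,v_m\})\,D(a+1,m)\le nL\,D(a,m).$$

The distance on the left is at least $\rho_m(a-1)$. $\square$

**Proposition 3.4.** *For $k\ge1$ and $m\ge0$,*

$$\rho_m(1)\le L^{k+5m/k-1}R_{m-k}\qquad(k\le m<n),\tag{3.7}$$

$$\rho_m(-1)\ge L^{-k-7m/k-6}R_{m+k}\qquad(m+k<n).\tag{3.8}$$

*Proof.* Use Lemma 3.3, and then (3.3), (3.4) and Lemma 3.1 with $J=J_{m-k}$. This gives

$$L^{-k(k-1)}\rho_m(1)^k\le\prod_{a=1}^k\rho_m(a)=\frac{D(1,m)}{D(k+1,m)}\le L^{5m}R_{m-k}^k.$$

In the same way, with (3.5) and $J=J_{m+k}$,

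$$L^{k(k-1)}\rho_m(-1)^k\ge\prod_{a=1}^k\rho_m(-a)=\frac{D(-k,m)}{D(0,m)}\ge L^{-7(m+k)}R_{m+k}^k.$$

Take $k$th roots. $\square$

## 4. A two-sided convergence analysis.

### 4.1. Residual norms.

Lemma 3.3 excludes $a=0$, which is exactly the case needed to bound $\|r_m\|$ from below. The exclusion is unavoidable, because $\rho_m(-1)$ can be arbitrarily large while $\|r_m\|\le1$. We will show that it only matters while $\|r_m\|\ge\theta/2$.

The first step is a general form of the leveling observed in [12]. A polynomial with a small residual must be flat at each eigenvalue whose eigenvector is far from the Krylov space. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{v_0,\dots,v_m\}^\perp$.

**Lemma 4.1.** *For $m<n$, $p\in\mathbb P_m$ and every $j$,*

$$|p'(\lambda_j)|\,\|\Pi x_j\|\le L\|p(A)r_0\|.$$

*Proof.* Choose a basis $p_0,\dots,p_m$ of $\mathbb P_m$ such that the vectors $u_i=p_i(A)r_0$ are orthonormal at the given spectrum. Keep the polynomials fixed while differentiating. Then $u_0\wedge\dots\wedge u_m$ is a constant multiple of $F_{0,m}$, so by (G2) its derivative

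$$\sum_ip_i'(\lambda_j)\,u_0\wedge\dots\wedge u_{i-1}\wedge x_j\wedge u_{i+1}\wedge\dots\wedge u_m$$

has norm at most $L$. The part $x_j-\Pi x_j$ contributes a multiple of $u_0\wedge\dots\wedge u_m$. The $m+1$ terms containing $\Pi x_j$ are orthogonal to this vector and to one another. Thus $\|\Pi x_j\|^2\sum_i|p_i'(\lambda_j)|^2\le L^2$. Expand $p$ in the basis and apply the Cauchy–Schwarz inequality. $\square$

**Lemma 4.2.** *For $1\le m\le n-2$,*

$$\frac1{\|r_m\|}\le\frac1\theta+\frac{L^4}{\rho_m(-1)}.$$

*Proof.* We use the following instance of the classical circular projection argument.

(∗) *Let $f\in\mathbb P_n$ and $h>0$. Suppose that every circle $|z-\zeta|=t$ with $h\le t\le9n^2h$ contains a point where $|f|\le B$. Then $|f|\le2B$ on $|z-\zeta|\le h$.*

To see this, write $f(z)=c\prod(z-z_i)$ and $\tilde f(t)=|c|\prod(t-|z_i-\zeta|)$. Then $|\tilde f|\le B$ on $[h,9n^2h]$. For $|z-\zeta|\le h$, the extremal property of the Chebyshev polynomial $T_n$ gives

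$$|f(z)|\le|\tilde f(-h)|\le B\,T_n\Big(1+\frac4{9n^2-1}\Big)\le B\cosh1\le2B.$$

Now let $p$ be the GMRES polynomial, write $\rho=\rho_m(-1)$, and define

$$G(z):=\sum_j\frac{\Pi x_j}{\lambda_j-z}.$$

Then $\|G(0)\|=\rho$. The quotient $(p'(\lambda)-p'(z))/(\lambda-z)$ lies in $\mathbb P_m$ as a function of $\lambda$, so

$$p'(z)G(z)=\sum_j\frac{p'(\lambda_j)\Pi x_j}{\lambda_j-z}.$$

By Lemma 4.1,

$$|p'(z)|\,\|G(z)\|\le\frac{nL\|r_m\|}{\min_j|z-\lambda_j|}.\tag{4.1}$$

Put $h=1/(9n^2L)$ and $B_0=nL\|r_m\|/(h\rho)$. Choose $B\in(B_0,2B_0)$ that is not the modulus of a critical value of $p'$. By (G1) and (4.1), $|p'(0)|<B$. We claim that

$$|1-p(\lambda_j)|\le73n^3B\quad\text{for some }j.\tag{4.2}$$

This is clear if $p'$ is constant. Otherwise let $U$ be the component of $\{|p'|<B\}$ containing $0$. By the choice of $B$ and the maximum principle, $U$ is bounded by one smooth Jordan curve.

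If $\overline U$ is not contained in $|z|\le9n^2$, apply (∗) with center $0$ and inner radius $1$. It gives $|p'|\le2B$ on the unit disk, and (4.2) follows.

Suppose instead that $\overline U$ lies in $|z|\le9n^2$. Each horizontal or vertical line meets $\partial U$ in at most $2n$ points, so $\partial U$ has length at most $72n^3$. For a fixed $z_0\in\partial U$, integration along the shorter arc gives $|p-p(z_0)|\le36n^3B$ on $\partial U$. The maximum principle extends this bound to $\overline U$. Therefore

$$|p(z)-1|\le72n^3B,\qquad z\in\overline U.\tag{4.3}$$

Some $z_1\in\overline U$ lies within distance $h$ of an eigenvalue $\lambda_j$. Otherwise $G$ would be holomorphic near $\overline U$, and (4.1) would give $\|G\|<\rho=\|G(0)\|$ on $\partial U$, contrary to the maximum principle.

The connected set $\overline U$ contains $z_1$ and $0$, and $|\lambda_j|\ge9n^2h$. So (∗) applies at $\lambda_j$ and gives $|p(z_1)-p(\lambda_j)|\le2Bh$. Together with (4.3), this proves (4.2).

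Finally, $|p(\lambda_j)|\le\|r_m\|/\theta$ by (2.3). Hence (4.2) yields

$$1\le\|r_m\|\Big(\frac1\theta+\frac{1314\,n^6L^2}{\rho}\Big),$$

and $1314\,n^6\le L^2$. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let Assumption 2.1 hold, let $L$ be given by* (2.6)*, and put $\Gamma_{m,k}:=L^{k+7m/k+11}$. With probability at least $1-\delta$, for all integers $m,k\ge1$ and all choices of dominant sets,*

$$\|r_m\|\ge\min\{\theta/2,\ \Gamma_{m,k}^{-1}R_{m+k}\},\tag{4.4}$$

$$\|r_m\|\le\Gamma_{m,k}R_{m-k}\qquad\text{if }k\le m.\tag{4.5}$$

*For $k=\lceil\sqrt m\rceil$ one has $\Gamma_{m,k}\le L^{8\sqrt m+12}$.*

*Proof.* By Lemma 2.4 we may assume that the spectrum is generic. If $m\ge n$, then $r_m=0$ and (4.5) is trivial. Otherwise $\|r_m\|\le L^2\rho_m(1)$ by Lemma 3.3, and (3.7) gives (4.5).

If $m+k\ge n$, then (4.4) is trivial. Otherwise Lemma 4.2 gives $\|r_m\|\ge\min\{\theta/2,L^{-5}\rho_m(-1)\}$, and (3.8) gives (4.4). $\square$

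If $L$ is polynomial in $n$ and $m\gg\log^2n$, the shift is $o(m)$ and the factor is $e^{o(m)}$. This is the scale of accuracy of the potential-theoretic analysis in [2], now uniformly over all eigenvector matrices. When $\kappa(X)$ is moderate, direct comparison with a normal problem is of course more precise.

*Remark 4.4.* With our scaling, $\sigma_n(X)\ge\theta/\sqrt n$, so ill-conditioning appears as large singular values. From (G1) and (1.2) we have $R_s\ge L^{-s}\sigma_{s+1}(X)/\sqrt n$. Taking $k=1$ in (4.4) gives

$$\|r_m\|\ge\min\{\theta/2,\ L^{-8m-14}\sigma_{m+2}(X)\},\qquad m\le n-2.$$

Thus sufficiently severe ill-conditioning in many directions forces a long delay. This confirms, for generic spectra, the closing prediction of [12].

*Remark 4.5.* The theorem also describes ideal GMRES, that is, $\min_{p\in\mathbb P_m^*}\|p(A)\|$. Take for $x_j$ the spectral projectors of $A$, and give their span the norm $n^{-1/2}\|\cdot\|_F$. Then $r_0$ is the identity matrix, and (2.1) holds with $\theta=n^{-1/2}$. The resulting $\|r_m\|$ is within a factor $\sqrt n$ of the ideal GMRES value.

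*Remark 4.6.* Separation of the eigenvalues cannot replace genericity. Take $\ell$ blocks (2.4), with eigenvalues $\frac34\pm\frac{j}{4\ell}$ for $j=1,\dots,\ell$, and a constant unit vector $r_0$. For even $m$, the polynomial $(1-4z/3)^m$ takes equal values on each pair. Hence $\|r_m\|\le3^{-m}$ for every $\varepsilon$. However, $R_s\to\infty$ as $\varepsilon\to0$ for each $s<\ell$.

### 4.2. Iteration counts.

Define the actual and predicted counts by

$$N(\tau):=\min\{m:\|r_m\|\le\tau\},\qquad\widehat N(\tau):=\min\{m:R_m\le\tau\}.$$

**Theorem 4.7.** *Under Assumption 2.1, the following holds with probability at least $1-\delta$. Suppose that the min-max values in* (1.1) *satisfy $M_j\le2e^{-gj}$ for all $j$, with $0<g\le1$. Put $H:=g^{-1}\log L$. Then, for every $0<\tau<\theta/2$,*

$$|N(\tau)-\widehat N(\tau)|\le52H\Big(\sqrt{\min\{N(\tau),\widehat N(\tau)\}}+41H\Big).$$

*Proof.* We first show that, for $s,j\ge0$ and $k\ge1$,

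$$R_u\le L^{2k+12u/k+8}M_jR_s,\qquad u=s+j+2k.\tag{4.6}$$

We may assume $u<n$. Put $m=s+k$. Choose $p\in\mathbb P_m$ with $p'(0)=1$ and $\|p(A)r_0\|=\rho_m(1)$, and let $q\in\mathbb P_j^*$ attain $M_j$. Since $(p'q)(0)=1$, the vector $A^{-1}p'(A)q(A)r_0$ differs from $v_{-1}$ by an element of $\operatorname{span}\{v_0,\dots,v_{m+j}\}$. Lemma 4.1 at step $m$ therefore gives

$$\rho_{m+j}(-1)\le\sum_i\frac{|q(\lambda_i)|}{|\lambda_i|}|p'(\lambda_i)|\,\|\Pi x_i\|\le L^3M_j\rho_m(1).$$

Combining this with (3.7) and (3.8) proves (4.6).

Now set

$$s=\min\{N,\widehat N\},\qquad k=\lceil\sqrt s+40H\rceil,\qquad j=\lceil48Hk\rceil,\qquad u=s+j+3k,$$

and let $\omega=L^{3k+19u/k+19}M_j$. We have $M_j\le L^{1-j/H}$ and $u/k\le k+j/(40H)+3$. Since $k\ge40$,

$$\log_L\omega\le22k+77+\frac{19j}{40H}-\frac jH\le24k-\frac j{2H}\le0.$$

If $s=\widehat N$, then (4.5) and (4.6) give $\|r_u\|\le\omega R_s\le\tau$.

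If $s=N$, then $\|r_s\|\le\tau<\theta/2$, so (4.4) gives $R_{s+k}\le\Gamma_{s,k}\tau$. Then (4.6) gives $R_u\le\omega\tau\le\tau$.

In both cases $|N-\widehat N|\le j+3k\le52Hk$, and $k\le\sqrt s+41H$. $\square$

If the spectrum lies in a fixed closed disk excluding the origin, $g$ can be taken constant. For polynomial $L$, the error is then $O(\sqrt N\log n+\log^2n)$.

### 4.3. Fixed matrices.

The randomness can also be moved from the eigenvalues to the initial residual.

**Theorem 4.8.** *Let $A=X\Lambda X^{-1}$ be fixed, with $\eta\le|\lambda_j|\le1$ and $|\lambda_i-\lambda_j|\ge\eta$ for $i\ne j$. Let $r_0=\sum_j\xi_jx_j$, where the $\xi_j$ are independent and satisfy the conditions in* (2.2)*. Define $R_m$ from $X$ and $\Lambda$, and define $L$ with $\theta=1$. With probability at least $1-\delta$,*

$$\Gamma_{m,k}^{-2}R_{m+k}\le\|r_m\|\le\Gamma_{m,k}^2R_{m-k}\qquad\text{for all }1\le k\le m.$$

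*Proof.* Property (G1) holds by hypothesis, so Lemma 3.1 applies. Let $\partial_j$ now mean $\partial/\partial\xi_j$. The vectors $F_{a,m}$ are affine in each $\xi_j$, so the appendix proves (G2) without change.

For $|J|=m-a+1$ we have $\partial_JF_{a,m}=\lambda_J^a\Delta_Jx_J$. By (3.6),

$$D(a,m)\ge L^{-3|J|}V(J)|\lambda_J|^{a-1}.$$

The upper bound on $D(1,m)$ in (3.3) still holds. The operator $\sum_j\lambda_j^{-1}\xi_j\partial_j$ maps $v_i$ to $v_{i-1}$. Hence the proof of Lemma 3.3 gives $\rho_m(a-1)\le L^3\rho_m(a)$, now including $a=0$.

For $m<n$ and $m+k<n$, respectively, we obtain as in Proposition 3.4

$$L^{-3k(k+1)/2}\|r_m\|^k\le\frac{D(1,m)}{D(k+1,m)}\le L^{6m}R_{m-k}^k,$$

$$L^{3k(k-1)/2}\|r_m\|^k\ge\frac{D(1-k,m)}{D(1,m)}\ge L^{-6(m+k)}R_{m+k}^k.$$

Take $k$th roots. The remaining cases are trivial. $\square$

## 5. An analysis for many almost parallel pairs.

In [12, Example 4.4], a matrix with ten almost parallel pairs and fifty random eigenvalues produced ten steps of stagnation. We now determine what happens when the number of pairs grows.

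### 5.1. The limiting curve.

Fix $d\ge2$ and $\gamma>0$, and put $n=d\ell$ and $\varepsilon=e^{-\gamma\ell}$. Let $\zeta_1,\dots,\zeta_d$ be independent, with fixed laws that satisfy (2.2) and whose supports exclude $0$. Form the direct sum of the block (2.4) and $\operatorname{diag}(\zeta_3,\dots,\zeta_d)$. Let $A$ be the direct sum of the first $\ell$ matrices in a sequence of independent copies, and let $r_0=n^{-1/2}(1,\dots,1)^T$.

By (2.4), for large $\ell$ we may take $\theta=1/(2\sqrt n)$. Moreover, uniformly in $J$,

$$\log\operatorname{vol}(X_J)=\gamma\ell\cdot\#\{\text{pairs met by }J\}+O(\ell\log\ell).\tag{5.1}$$

A *selection rule* is a random subset $S\subseteq\{1,\dots,d\}$, jointly distributed with $(\zeta_1,\dots,\zeta_d)$. Associate with it

$$\mu_S:=\mathbb E\sum_{a\in S}\delta_{\zeta_a},\qquad\mathcal E(S):=\gamma\Pr(S\cap\{1,2\}\ne\emptyset)+\frac12\iint\log|z-w|\,d\mu_S(z)\,d\mu_S(w).$$

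The integral is finite by (2.2). Let $W(t)$ be the supremum of $\mathcal E(S)$ over the rules of mass $\mathbb E|S|=t$.

**Theorem 5.1.** *In this model, $W$ is concave on $(0,d)$. The supremum is attained, and all optimal rules of mass $t$ have the same measure $\mu_t$. If $W$ is differentiable at $t$, then almost surely*

$$\lim_{\ell\to\infty}\frac1\ell\log\|r_{\lfloor t\ell\rfloor}\|=\min\{0,\varphi(t)\},\qquad\varphi(t):=W'(t)-\int\log|z|\,d\mu_t(z).$$

*If $\varphi(t)>0$, then almost surely $\|r_{\lfloor t\ell\rfloor}\|\ge1/(4\sqrt n)$ for all large $\ell$.*

*Proof.* Take $\delta=\ell^{-2}$. Then $L$ is polynomial in $\ell$, and by the Borel–Cantelli lemma the spectrum is almost surely generic for all large $\ell$. Let $m=t\ell+O(\ell^{2/3})$, and let $J_m$ maximize $V$ among all sets of size $m$.

Record for each block its eigenvalues and the indices selected by $J_m$. By compactness and the law of large numbers, every subsequence has a further subsequence along which the empirical law of these records converges weakly to a rule $S$ of mass $t$. Along it, $\ell^{-1}\sum_{j\in J_m}\delta_{\lambda_j}\to\mu_S$. Truncating the logarithm from below and using (5.1), we get

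$$\limsup\ell^{-2}\log V(J_m)\le\mathcal E(S)\le W(t).$$

Conversely, apply any rule $S$ of mass $t$ independently to the blocks. Almost surely the resulting set $J$ has size $t\ell+O(\ell^{2/3})$. Also $\ell^{-2}\log V(J)\to\mathcal E(S)$, by (5.1) and the strong law for U-statistics with integrable kernel [14, section 5.4]. The terms within single blocks are negligible by (G1).

Adding or removing one index changes $\log V$ by $O(\ell\log\ell)$. We can therefore correct the size to $m$ at a cost $o(\ell^2)$. Using a maximizing sequence of rules, we conclude that

$$\ell^{-2}\log V(J_m)\to W(t),$$

and that every limiting rule above is optimal.

Mixtures of rules are rules, and logarithmic energy is strictly convex on compactly supported measures of fixed mass and finite energy [13, Lemma I.1.8]. Hence $\mu_t$ is unique, and

$$\ell^{-1}\log|\lambda_{J_m}|\to\int\log|z|\,d\mu_t.$$

For $0<t_-<t<t_+<d$, Lemma 3.1 with $I=J_{\lfloor t_\pm\ell\rfloor}$ gives

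$$\frac{W(t_+)-W(t)}{t_+-t}\le\liminf\frac{\log\beta(J_m)}\ell\le\limsup\frac{\log\beta(J_m)}\ell\le\frac{W(t)-W(t_-)}{t-t_-}.$$

So $W$ is concave, and $\ell^{-1}\log R_m\to\varphi(t)$ wherever $W$ is differentiable. Apply this to the indices $\lfloor t\ell\rfloor\pm\lceil\sqrt\ell\rceil$ in Theorem 4.3, where $\log\Gamma_{m,k}=O(\sqrt\ell\log\ell)$. $\square$

### 5.2. Eigenvalues in a disk.

For uniform eigenvalues in a disk, the variational problem can be solved explicitly.

**Corollary 5.2.** *Let every $\zeta_a$ be uniform on $|z-c|\le r$, where $0<r<c$ and $c+r\le1$. Put $q=r/c$, and let $\gamma\ge1/4$. Then*

$$\varphi(t)=\begin{cases}t\log q+\gamma-\frac14\big[t+(1-t)\log(1-t)\big],&0<t<1,\\[3pt]t\log q-\frac12\big[d(1-u_t)+(d-t)\log u_t\big],&1<t<d,\end{cases}$$

*where $u_t\in(0,1)$ solves $u^2+d(1-u)=t$.*

*Proof.* By uniqueness, $\mu_t$ is invariant under rotations about $c$. For a rule of mass $t$ with such a measure, put

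$$f(u)=\mu_S\{|z-c|^2\le r^2u\},\qquad y=\Pr(S\cap\{1,2\}=\emptyset).$$

Averaging the logarithm over circles gives $\int\log|z|\,d\mu_S=t\log c$ and

$$\mathcal E(S)=\gamma(1-y)+\frac{t^2}2\log r-\frac14\int_0^1\frac{f(u)^2}{u}\,du.\tag{5.2}$$

Clearly $y\ge y_0:=\max\{0,1-t\}$ and $f(u)\ge t-d(1-u)$. Both members of a pair lie in $|z-c|^2\le r^2u$ with probability $u^2$, so also $f(u)\ge u^2-y$. With

$$f_0(u):=\max\{0,\ u^2-y_0,\ t-d(1-u)\},$$

these inequalities imply $f^2\ge f_0^2-2(y-y_0)u^2$. Thus (5.2) is at most its value at $(y_0,f_0)$ minus $(\gamma-\frac14)(y-y_0)$.

The pair $(y_0,f_0)$ is attained. For $t<1$, select the member of the pair farther from $c$ whenever its value of $u$ exceeds $\sqrt{1-t}$. For $t>1$, always select that member, and also select every eigenvalue with $u>u_t$. Differentiating (5.2) at $(y_0,f_0)$ with respect to $t$ gives the result. $\square$

The function $\varphi$ decreases on $(0,1)$, with $\varphi(1-)=\log q+\gamma-\frac14$. For $\gamma\ge1/4$, the limiting curve therefore has a plateau over the whole interval $0<t<1$ exactly when

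$$\varepsilon\le\big(e^{-1/4}q\big)^\ell.$$

In that case the plateau lasts $\ell+o(\ell)$ steps, one for each pair, as in the experiment of [12]. Otherwise it ends earlier.

Moreover, $\varphi(1+)=\log q$. After a full plateau the limiting curve thus jumps to the level $q^\ell$, which is the min-max value for the disk at step $\ell$. On this scale, GMRES recovers at once the reduction that the disk bound would have given during the stagnation.

## 6. Conclusions.

For independently perturbed eigenvalues, and an initial residual that is not nearly orthogonal to a left eigenvector, the effect of an arbitrary eigenvector matrix on GMRES is governed by the volumes spanned by its columns. Below the level $\theta/2$, and within the errors of Theorem 4.3, the method behaves as if it had deflated a dominant set of eigenvectors. This supports the use of a rank-revealing factorization proposed in [12], provided that the pivoting also accounts for the eigenvalues.

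We do not know whether the order $\sqrt m$ of the errors is optimal. A comparable description for a fixed matrix with an isotropic random right-hand side would require a different argument.

## Appendix A. Proof of Lemma 2.4.

By independence and (2.2), property (G1) fails with probability at most $n^2/(L\eta)\le\delta/100$.

For (G2), fix $a,m,s,j$ and condition on all eigenvalues except $z=\lambda_j$. By (2.5), $F^{(s)}_{a,m}$ is a vector-valued Laurent polynomial in $z$ with exponents in $[-n,n]$. Choose an orthonormal basis for the span of its coefficients. There are at most $2n+1$ coordinates, each of the form $f(z)=z^{-n}P(z)$ with $\deg P\le2n$. For each of them,

$$\frac{f'(z)}{f(z)}=-\frac nz+\sum_{P(z_i)=0}\frac1{z-z_i}.$$

If $z$ is farther than $3n/L$ from the origin and from all these roots, then $|f'|\le L|f|$ in every coordinate. At most $7n^2$ points must be avoided, so the failure probability is at most $21n^3/(L\eta)$. There are $n^4$ choices of $(a,m,s,j)$. Hence (G2) fails with probability at most $0.21\,\delta$.

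For (G3) we use fractional moments, a device familiar from localization theory [1]. By (2.2), for every $z$,

$$\mathbb E|\lambda_j-z|^{-1/2}\le\int_0^\infty\min\{1,(\eta u^2)^{-1}\}\,du=2\eta^{-1/2}.$$

For $j\in J$ and $i\ge1$,

$$\mathsf e_i(J)=\lambda_j\mathsf e_{i-1}(J\setminus\{j\})+\mathsf e_i(J\setminus\{j\}).$$

Conditioning and induction on $i$ give $\mathbb E|\mathsf e_i(J)|^{-1/2}\le(2\eta^{-1/2})^i$. For $|J|=s$, Markov's inequality then yields

$$\Pr\big(|\mathsf e_i(J)|<L^{-s}\big)\le\big(2/\sqrt{\eta L}\big)^s.$$

There are $s\binom ns\le n^s$ pairs $(i,J)$ with $1\le i\le|J|=s$, and $2n/\sqrt{\eta L}\le\delta/5$. So (G3) fails with probability at most $\sum_{s\ge1}(\delta/5)^s\le\delta/4$. The three failure probabilities sum to less than $\delta$. $\square$

## REFERENCES

[1] M. Aizenman and S. Molchanov, *Localization at large disorder and at extreme energies: An elementary derivation*, Comm. Math. Phys., 157 (1993), pp. 245–278.

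[2] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[3] M. Embree, *How Descriptive Are GMRES Convergence Bounds?*, arXiv:2209.01231, 2022.

[4] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[5] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[6] R. Herzog and K. M. Soodhalter, *A Unified View of Residual Norm Minimizing Krylov Subspace Methods*, arXiv:2612.35313, 2026.

[7] I. C. F. Ipsen, *Expressions and bounds for the GMRES residual*, BIT, 40 (2000), pp. 524–535.

[8] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

[9] P. Matalon and N. Spillane, *Any Nonincreasing Convergence Curves Are Simultaneously Possible for GMRES and Weighted GMRES, as Well as for Left and Right Preconditioned GMRES*, arXiv:2506.17193, 2025.

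[10] G. Meurant and J. Duintjer Tebbens, *The role eigenvalues play in forming GMRES residual norms with non-normal matrices*, Numer. Algorithms, 68 (2015), pp. 143–165.

[11] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[12] G. Sacchi and V. Simoncini, *A GMRES convergence analysis for localized invariant subspace ill-conditioning*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 542–563.

[13] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[14] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*, Wiley, New York, 1980.

[15] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[16] D. Titley-Peloquin, J. Pestana, and A. J. Wathen, *GMRES convergence bounds that depend on the right-hand-side vector*, IMA J. Numer. Anal., 34 (2014), pp. 462–479.
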